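# Negotiation Games with Causal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann showed that two games on sound deterministic negotiations, termination and concluding outcome, can be solved in polynomial time. We study the general distributed synthesis problem behind these games. Agents have finite internal states, a decision may depend only on its causal past, and the objective is an arbitrary ω-regular property of the partial order of a play. For deterministic negotiations this problem is undecidable. We prove that it is decidable for *live* deterministic negotiations, and hence for live and safe free-choice Petri nets. Finite-state strategies suffice, but the complexity is non-elementary. For *sound* deterministic negotiations the problem is NEXPTIME-complete, when the objective is a deterministic asynchronous Muller automaton presented by circuits. Neither result restricts the communication graph or the number of agents on either side.

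## 1 Introduction

A negotiation [5, 6] is a concurrent system built from *atoms*. At an atom some agents meet and select an outcome, and the outcome tells each of them where to go next. Hoffmann [18] divided the atoms between two players and asked whether Player 1 can force termination, or a given concluding outcome. For sound deterministic negotiations both questions can be answered in polynomial time. If Player 1 wins, she can do so by fixing one outcome per atom, so her agents need no knowledge of each other.

For other objectives knowledge matters. A strategy that the agents can execute must base each decision on what the parties of the atom have seen or been told, that is, on the *causal past*. Finding such a strategy is the distributed synthesis problem with causal memory. Gimbert [15] proved it undecidable for asynchronous automata. The standard decidable cases restrict who may talk to whom, how long an agent may stay uninformed, or how many agents play for one side.

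We show that for deterministic negotiations it is enough that the negotiation be well designed. A terminating negotiation is well designed if it is sound. A nonterminating one is well designed if it is live, meaning that every atom can always become enabled again. Our objectives are the ω-regular properties of maximal runs that do not depend on the interleaving, and they may relate the states of different agents. We obtain three results.

1. Synthesis is undecidable for deterministic negotiations. It is also undecidable for sound negotiations in which every atom has a deterministic party (Theorem 4.2).
2. For live deterministic negotiations it is decidable and finite-state strategies suffice (Theorem 5.1), although no elementary algorithm exists (Theorem 4.2). This covers all live and safe free-choice Petri nets. It also covers the usual control problem for every asynchronous automaton whose executions are runs of a live deterministic negotiation (Corollary 5.6).
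3. For sound deterministic negotiations, with the input described in Section 3, it is NEXPTIME-complete (Theorem 6.1).

The second result rests on a structural fact. The agents of a live deterministic negotiation can be ordered so that every connected loop is guarded by its first agent. Until that agent moves, some group containing the agents of the loop, and no earlier agent, cannot communicate with the others. We use this to make a winning strategy finite-state, one agent at a time.

**Related work.** Synthesis with causal memory is decidable for series-parallel alphabets and conditions on finite behaviours [12], and for connectedly communicating processes [21]. It is decidable for trees [13, 22] and, by a recent result, for tree-like architectures [20]. Bounded Petri games with safety objectives are decidable with one environment player [11] or one system player [10]. Even sound deterministic negotiations fall outside these restrictions. Any graph is realized by scheduling one atom per edge in a fixed order, and between these atoms every agent may run private loops for either player. Objectives that can observe the interleaving cause undecidability for a different reason [9], and we do not consider them.

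The closest work is Gimbert's on decomposable games [14]. He introduces *locks*, events during which a group of processes is cut off from the rest, and shortens strategies by cutting between similar locks. We take this idea from him. His theorem concerns termination, with parity conditions left as a suggestion, and gives no elementary bound. We prove that liveness and determinism produce locks, and we give a construction that handles infinite plays and global objectives.

For the sound case we use the decomposition theorem of Esparza, Muscholl and Walukiewicz [8]. The idea of replacing a subcomputation by the set of its possible results appears in [12, 13].

## 2 Negotiations: Syntax and Semantics

We follow [5, 18], but we also admit negotiations without an initial and a final atom.

**Negotiations.** Let $A$ be a finite set of *agents*. An *atom* $n$ has a nonempty set $P_n\subseteq A$ of *parties* and a finite nonempty set $R_n$ of *outcomes*. A pair $\ell=(n,r)$ with $r\in R_n$ is also called an outcome, and $P_\ell=P_n$. We write $\Sigma$ for the set of these pairs.

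A *marking* $x$ gives each agent $a$ a set $x(a)$ of atoms of which $a$ is a party. A *negotiation* consists of a finite set $N$ of atoms, an initial marking $x_0$, and such a set $\mathcal X(n,a,r)$ for all $n\in N$, $a\in P_n$ and $r\in R_n$. A marking $x$ *enables* $n$ if $n\in x(a)$ for all $a\in P_n$. Then any $(n,r)$ can *occur*, which replaces $x(a)$ by $\mathcal X(n,a,r)$ for each $a\in P_n$.

**Soundness and liveness.** A negotiation is *sound* if it has atoms $n_0$ and $n_f$ with party set $A$ such that:

- all agents start at $n_0$, and $\mathcal X(n,a,r)=\emptyset$ exactly when $n=n_f$;
- every atom is enabled at some reachable marking;
- every finite occurrence sequence from $x_0$ can be extended to one that contains $n_f$.

A negotiation is *live* if every atom can become enabled from every reachable marking. A sound negotiation becomes live if the outcomes of $n_f$ send all agents back to $n_0$.

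**Determinism.** An agent $a$ is *deterministic* if $x_0(a)$ and all sets $\mathcal X(n,a,r)$ are singletons, except those of the final atom if there is one. We identify these singletons with their elements and call $x(a)$ the *position* of $a$. A negotiation is deterministic if all its agents are. Its *graph* has vertex set $N$, and each outcome $(n,r)$ contributes the edges $n\to\mathcal X(n,a,r)$ for $a\in P_n$.

**Traces.** A *trace* is a finite or infinite sequence of outcomes, where sequences with the same projection on every agent are identified. Its occurrences of outcomes are *events*, partially ordered by the orders of the individual agents. A *prefix* is a downward closed set of events. The *causal past* of an event is the least prefix containing it.

We write $P(t)$ for the set of agents taking part in $t$. Traces $t,t'$ are *independent* if $P(t)\cap P(t')=\emptyset$, and $t$ is *$X$-free* if $P(t)\cap X=\emptyset$. The *$X$-view* $\partial_Xt$ is the least prefix containing all events with a party in $X$. An agent *halts* in $t$ if it has finitely many events there. The product $tt'$ is defined whenever all agents of $t'$ halt in $t$.

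A *run* is the trace of an occurrence sequence. A *loop at $x$* is a nonempty finite run from $x$ to $x$.

**Free-choice nets.** A live and safe free-choice net is covered by S-components that carry one token each [1, Chapter 5]. Take these components as agents. Take each class of transitions with the same input places as an atom, whose outcomes are the transitions and whose parties are the components meeting those places. This gives a live deterministic negotiation with the same firing sequences and the same causal order (compare [2]).

## 3 Games with Causal Memory

An *arena* is a negotiation with a partition $N=N_1\cup N_2$ and with internal states, as in [5]. Each agent $a$ has a finite set $Q_a$ of states and an initial state. The sets $Q_a$ are disjoint and their union is $Q$. Each outcome $\ell$ has a *transformer* $\delta_\ell$, a function from $\prod_{a\in P_\ell}Q_a$ to itself, which is applied when $\ell$ occurs. The event *visits* the resulting states of its parties. The *local configuration* of $a$ is $x(a)$ together with its state, and a *configuration* lists these for all agents.

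The *summary* of a run $\pi$ has three parts:

- $\mathrm{vis}(\pi)$, the set of states visited;
- $\mathrm{inf}(\pi)$, the set of states visited infinitely often;
- $\mathrm{end}(\pi)$, the final local configurations of the agents that halt.

A *play* is a run that is not a proper prefix of another run. Equivalently, $\mathrm{end}(\pi)$ enables no atom. So the scheduling is arbitrary, except that the parties of an enabled atom cannot all be left idle forever.

An *objective* is a condition on $\mathrm{inf}(\pi)$ and on the states in $\mathrm{end}(\pi)$. The transformers and the objective together form a deterministic asynchronous Muller automaton. Such automata capture all ω-regular trace languages [3, 19, 25], and thus all properties of the partial order definable in monadic second-order logic [4]. For complexity bounds, the negotiation and the sets $Q_a$ are listed explicitly, and the transformers and the objective are Boolean circuits.

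**Definition 3.1.** A *strategy* from a configuration is a nonempty prefix-closed set $\sigma$ of finite runs from that configuration with the following property. If $t\in\sigma$ and $n$ is enabled after $t$, then $\{r: t(n,r)\in\sigma\}$ is a singleton if $n\in N_1$, and is $R_n$ if $n\in N_2$.

A run is *consistent* with $\sigma$ if its finite prefixes belong to $\sigma$. The strategy is *winning* if all consistent plays satisfy the objective. The *synthesis problem* asks whether there is a winning strategy from the initial configuration.

Since $\sigma$ is a set of traces, its decisions cannot depend on concurrent events.

**Lemma 3.2.** Let $ty\in\sigma$ and let $z$ be a finite trace independent of $y$. Then $tz\in\sigma$ iff $tyz\in\sigma$.

*Proof.* One direction holds because $tz$ is a prefix of $tyz$. For the other, induction reduces the claim to single outcomes $y$ and $z=(n,r)$. The atom $n$ is still enabled after $ty$, which settles the case $n\in N_2$. If $n\in N_1$, then $ty(n,r')\in\sigma$ for some $r'$. Hence $t(n,r')\in\sigma$, and $r'=r$. ∎

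Thus a strategy is the same thing as a rule that selects the outcome of each $n\in N_1$ from the $P_n$-view. For $t\in\sigma$, the *residual* $\sigma/t=\{w:tw\in\sigma\}$ is a strategy from the configuration reached by $t$. We regard this starting configuration as part of the residual.

As an example, let Father and Mother each say yes or no at a private atom of Player 2. Then one daughter meets Father, the other meets Mother, and at these atoms Player 1 decides whether the daughter stays home. The objective is that the daughters decide differently exactly when both parents said no. With the global strategies of [18] Player 1 wins, since the later decision can be adapted to the earlier one. With causal memory she needs Boolean functions with $f(i)\oplus g(j)=i\wedge j$ for all $i,j$. These do not exist, as one sees by adding the four equations. This is the well-known CHSH game.

We will use one classical result on games of perfect information.

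**Fact 3.3** ([17]; see [16]). Consider a two-player game on a possibly infinite graph whose moves carry colours from a set of size $c$. Suppose that the winner of a finite play depends only on its last position, and the winner of an infinite play only on the colours seen infinitely often. Then a player who wins can do so with a strategy that depends only on the current position and on the *latest appearance record*, a memory with at most $(c+1)!$ values.

## 4 The Synthesis Problem

We first relate our games to the control of asynchronous automata. A *control game* has finitely many *processes* with finitely many local states. Each *action* $\alpha$ has a nonempty set $\mathrm{dom}(\alpha)$ of processes and a partial transition function on their local states. We may assume that every process has an action.

A distributed strategy lets each process, as a function of its view, *propose* a set of actions that includes all uncontrollable ones. An action is *possible* if its transition is defined and all its processes propose it. The strategy wins if every maximal execution consistent with it satisfies a given objective, of the form used in Section 3.

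For the objective "the execution is finite and all processes end in final states", the existence of a winning strategy is undecidable [15]. It is non-elementary if all domains have at most two elements and the two-element domains form a tree [13].

A *carrier* of a control game is a negotiation whose agents include the processes, together with a finite trace $h(\alpha)$ for each action, such that:

- $h(\alpha)$ has a greatest event, and its outcome $\ell_\alpha$ occurs nowhere else in the traces $h(\beta)$;
- the processes in $P_{\ell_\alpha}$ are those of $\mathrm{dom}(\alpha)$, and actions with disjoint domains have independent traces;
- $h(\alpha_1)\cdots h(\alpha_k)$ is a run whenever the transitions $\alpha_1,\dots,\alpha_k$ can be executed in this order.

The *refinement* of a carrier inserts after each $\ell_\alpha$ a new atom $c_\alpha$ with the same parties. The outcomes of $c_\alpha$ are the tuples of proposals for $\mathrm{dom}(\alpha)$, and they all lead where $\ell_\alpha$ led before. Refinement preserves liveness, soundness, and the determinism of each agent.

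**Lemma 4.1.** Given a control game and a carrier, one can construct in exponential time a family of arenas with objectives on the refinement, such that the control game has a winning strategy iff one of these arenas has one.

*Proof.* There is one arena for each tuple of initial proposals. Player 1 owns exactly the atoms $c_\alpha$. A process stores its local state, its proposal, a bit, and a flag *frozen*.

An occurrence of $\ell_\alpha$ is *effective* if no process of $\alpha$ is frozen and $\alpha$ is possible for the stored states and proposals. In that case it applies the transition of $\alpha$ and flips the bits, and the next occurrence of $c_\alpha$ stores new proposals. Otherwise it freezes the processes of $\alpha$. The state of a frozen process never changes again, and other outcomes have no effect on states.

The effective events of a play form an execution of the control game, its *image*. A process acts infinitely often in the image iff both values of its bit recur, and otherwise its state is eventually constant. Hence the following is an objective: either the image satisfies the original objective, or some action is possible at the end among the processes that act finitely often.

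Given a winning distributed strategy, take its initial proposals. At $c_\alpha$, let Player 1 select its proposals for the image of the causal past. The image of every consistent play is then consistent with the distributed strategy. It is either winning or not maximal, so Player 1 wins.

Conversely, let $\sigma$ be winning in one of the arenas. Lift an execution $\alpha_1\alpha_2\cdots$ to $h(\alpha_1)c_1h(\alpha_2)c_2\cdots$, where $c_i$ is the outcome of $c_{\alpha_i}$ selected by $\sigma$. By Lemma 3.2, $c_i$ depends only on the causal past of $\alpha_i$. This is the view of each process of $\alpha_i$ at that moment, so the $c_i$ and the initial proposals define a distributed strategy.

Lift a maximal execution consistent with this strategy, and extend the lift to a play consistent with $\sigma$. No added event is effective, since the first such event would extend the execution. So the image is the given execution, and it satisfies the original objective. ∎

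**Theorem 4.2.** The synthesis problem is

(a) undecidable for deterministic negotiations;

(b) undecidable for sound negotiations in which every atom has a deterministic party;

(c) not solvable in elementary time for live deterministic negotiations.

*Proof.* By Lemma 4.1 it suffices to give suitable carriers.

(a) Each process $p$ starts at a private atom $g_p$. For each domain $D$ containing $p$, this atom has an outcome $D$ leading to an atom $m_D$ with party set $D$. The outcomes of $m_D$ are the actions with domain $D$, and they send each party $p$ back to $g_p$. For $D=\mathrm{dom}(\alpha)$, let $h(\alpha)$ consist of the outcomes $(g_p,D)$ for $p\in D$, followed by $(m_D,\alpha)$.

(b) For each action $\alpha$ add a deterministic agent $d_\alpha$ that starts at a private atom $g_\alpha$. The outcome *stop* of $g_\alpha$ leads to $n_f$. The outcome *go* leads to an atom $m_\alpha$ with parties $\mathrm{dom}(\alpha)\cup\{d_\alpha\}$, whose only outcome returns $d_\alpha$ to $g_\alpha$. Every process is always ready for $n_f$ and for all its atoms $m_\alpha$. Let $h(\alpha)$ be *go* followed by $m_\alpha$.

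An agent waiting at $m_\alpha$ can always be served and can then stop. So the negotiation is sound once an initial atom with a single outcome is put in front, and this does not affect the game.

(c) We show that the carrier of (a) is live if the domains are vertices and edges of a tree. Suppose that $p$ is at $m_{\{p,q\}}$. We claim that this atom can be enabled by moving only agents on $q$'s side of the edge, and use induction on the size of that side.

If $q$ is at $m_{\{q,q'\}}$ with $q'\neq p$, enable that atom by induction and execute it. If $q$ is at $m_{\{q\}}$, execute it. Now $q$ is at $m_{\{p,q\}}$, or it is at $g_q$ and can be sent there. This proves the claim. Hence every $p$ can be brought to $g_p$, and from there every $m_D$ with $p\in D$ can be enabled. ∎

The property in (b) is the one on which the attractor construction of [18] rests. It suffices for termination, but not for general objectives.

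## 5 Synthesis in Live Deterministic Negotiations

**Theorem 5.1.** The synthesis problem is decidable for live deterministic negotiations. If there is a winning strategy, then one with finitely many residuals exists and can be computed.

Throughout this section the negotiation is live and deterministic.

### 5.1 Loops and their exits

Two agents are *adjacent* if they share an atom. The negotiation is *connected* if this relation connects all agents. In general, each connected component is a live negotiation by itself.

By liveness, an agent can travel from any of its atoms to any other. Consequently:

(†) The atoms that have a party in a given connected set of agents induce a strongly connected subgraph.

The next lemma is a standard allocation argument from free-choice theory [1].

**Lemma 5.2.** Let $c$ be an atom. Select an outcome of every other atom, so that every atom has a path to $c$ along edges of selected outcomes. Then every run of selected outcomes from a reachable marking is finite. If it cannot be extended by a selected outcome, it enables $c$.

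*Proof.* Suppose that $n$ occurs infinitely often and its selected outcome sends a party to $n'$. Then $n'$ also occurs infinitely often. Following a path to $c$, we find that $c$ occurs, which is impossible. Finally, by liveness every reachable marking enables some atom. ∎

A loop is *connected* if its agents are connected through shared events. In a loop every agent follows a closed walk. So all edges of the outcomes of a loop lead to atoms of the loop, and for a connected loop these edges form a strongly connected graph.

**Lemma 5.3.** Let the negotiation be connected. Let $y$ be a connected loop at a reachable marking $x$, and let $L$ be its set of atoms. Let $p\in P(y)$ be a party of an atom $c\notin L$. If some path leads from $m\in L$ to $c$ without meeting $L$ again, then $p\in P_m$.

*Proof.* We may take the path to be simple. At its atoms other than $c$, select outcomes that follow it. At the atoms of $L\setminus\{m\}$, select outcomes of $y$ along shortest paths to $m$ in the graph of the loop. At the remaining atoms, select outcomes along shortest paths to $L$ or to the path. These paths exist by (†).

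By Lemma 5.2, some run of selected outcomes from $x$ enables $c$. It moves $p$ from $x(p)\in L$ to $c\notin L$. The selected outcomes of $L\setminus\{m\}$ keep their parties in $L$, so $p$ leaves $L$ at $m$. ∎

Order the agents so that every agent is either the first of its component or adjacent to an earlier agent.

**Lemma 5.4.** Let $p$ be an agent and $Z$ the set of agents before it. Let $y$ be a connected $Z$-free loop at a reachable marking $x$, with $p\in P(y)$. Then there is a set $B$ with $P(y)\subseteq B\subseteq A\setminus Z$ such that every atom $n$ in a $p$-free run from $x$ satisfies $P_n\subseteq B$ or $P_n\cap B=\emptyset$.

*Proof.* We may restrict the negotiation and $Z$ to the component of $p$. If $Z$ is then empty, let $B$ be the component. Otherwise $Z$ is connected, and $p$ shares an atom $c$ with an agent of $Z$.

Let $L$ be the set of atoms of $y$, so that $c\notin L$. Let $O$ be the set of atoms that have a path to $c$ lying entirely outside $L$. Put
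$$E=N\setminus O,\qquad B=\bigcup_{n\in E}P_n .$$
Since $L\subseteq E$, we have $P(y)\subseteq B$. The atoms with a party in $Z$ avoid $L$, so by (†) they lie in $O$. Hence $B\cap Z=\emptyset$.

At $x$, every $a\in B$ is at an atom of $E$. This is clear if $a\in P(y)$. Otherwise no atom of $a$ is in $L$. If one of its atoms were in $O$, then by (†) all would be, contradicting $a\in B$.

An edge from $E$ to $O$ starts in $L$, by the definition of $O$. By Lemma 5.3 it starts at an atom of $p$. So in a $p$-free run from $x$ the agents of $B$ stay in $E$. Any atom that occurs with a party in $B$ therefore lies in $E$, and all its parties are in $B$. ∎

In the terminology of [14], this lemma provides locks. The rest of the section makes no other use of liveness.

### 5.2 Making a strategy finite

A strategy is *$(Y,b)$-bounded* if each of its residuals $\tau$ has at most $b$ residuals $\tau/w$ with $w$ $Y$-free. Every strategy is $(A,1)$-bounded, and a $(\emptyset,b)$-bounded strategy has at most $b$ residuals.

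**Lemma 5.5.** Let $p$ be an agent, $Z$ the set of agents before it, and $Y=Z\cup\{p\}$. From the arena and $b$ one can compute a number $b'$ with the following property. If there is a winning $(Y,b)$-bounded strategy, then there is a winning $(Z,b')$-bounded strategy.

*Proof.* Let $\sigma$ be winning and $(Y,b)$-bounded. For each residual $\tau$, the residuals $\tau/w$ with $w$ $Y$-free form a partial deterministic automaton $\mathcal A_\tau$ that accepts the $Y$-free runs of $\tau$. It has at most $b$ states, which we label by their configurations. Let $D$ be a computable bound on the number of such labelled automata up to isomorphism.

**Steps.** A *step* is a finite trace with exactly one event of $p$, which is its greatest event. Every finite trace factors uniquely as $u_1\cdots u_kz$ with steps $u_j$ and a $p$-free $z$. The product $u_1\cdots u_j$ is the causal past of the $j$-th event of $p$.

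A step leading from marking $x$ to marking $x'$ is *cyclic* if it is $Z$-free and some product of $Z$-free steps leads from $x'$ back to $x$. Consider the graph on markings whose edges are the $Z$-free steps. A non-cyclic edge leaves a strongly connected component for good. So any sequence of consecutive $Z$-free steps contains fewer than $M=|N|^{|A|}$ non-cyclic ones.

**Nodes and types.** Let $\beta$ be a residual of $\sigma$. A *node over $\beta$* is a pair $(\beta/y,\mathrm{vis}(y))$, where $y\in\beta$ is a possibly empty product of cyclic steps. The *type* of a node $(\tau,V)$ consists of $V$, the configuration of $\tau$, and the set of $p$-free runs in $\tau$. We claim that the number of types over $\beta$ has a computable bound $K$ that does not depend on $\beta$.

Let $\tau=\beta/y$ with $y$ nonempty. Some product $y'$ of $Z$-free steps leads from the marking of $\tau$ back to that of $\beta$. Then $y'y$ is a $Z$-free loop at the marking of $\tau$. It contains $p$, and it is connected because it has a greatest event. Take $B$ from Lemma 5.4.

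Every $p$-free run from this marking is a product $z_1z_2$, where $P(z_1)\subseteq B\setminus\{p\}$ and $z_2$ is $B$-free. Since $P(y)\subseteq B$, Lemma 3.2 gives
$$z_1z_2\in\tau\iff z_1\in\tau\ \text{ and }\ z_2\in\beta .$$
Moreover $z_1$ is $Y$-free. So for fixed $\beta$, the $p$-free runs of $\tau$ are determined by $B$ and $\mathcal A_\tau$. There are at most $2^{|A|}D$ such pairs, which proves the claim.

**An auxiliary game.** For each $\beta$ we define a game of perfect information between Eve and Adam. It starts at the type of $(\beta,\emptyset)$, which is the only node of that type. At a type $\kappa$:

- Eve picks a node $(\tau,V)$ over $\beta$ of type $\kappa$.
- Adam picks a cyclic step $u\in\tau$, and loses if there is none.
- The colour $(\kappa,\mathrm{vis}(u))$ is produced, and the game moves to the type of the node $(\tau/u,V\cup\mathrm{vis}(u))$.

Call a play *straight* if Eve always continues from this last node itself. Eve wins an infinite play if some infinite straight play has the same set of recurring colours.

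Eve wins by playing straight. By Fact 3.3 she has a winning strategy $f_\beta$ whose choice depends only on the type and the latest appearance record. Let $H$ be a computable bound on the number of pairs of a type and a record.

**The new strategy.** We describe a controller that reads steps. Its state consists of a residual $\beta$ of $\sigma$, called the *base*, together with a type and a record. Through $f_\beta$ these determine a current node $(\tau,V)$. The controller starts with base $\sigma$, at the beginning of the auxiliary game. It can read a step $u$ iff $u\in\tau$.

- If $u$ is cyclic, the controller treats it as Adam's move.
- Otherwise it starts the auxiliary game afresh with base $\tau/u$. We say that a new *phase* begins.

Let $\tau_j$ be the current residual after reading $u_1,\dots,u_j$. In both cases:

(∗) $\tau_j$ is a residual of $\sigma$ with the same configuration and the same $p$-free runs as $\tau_{j-1}/u_j$.

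Let $\sigma'$ contain the traces $u_1\cdots u_kz$ such that the controller can read $u_1,\dots,u_k$ and the $p$-free factor $z$ lies in $\tau_k$. By (∗) these traces are runs.

Let $t=u_1\cdots u_kz$ with $u_1,\dots,u_k$ readable. For every outcome $\ell$,
$$t\ell\in\sigma'\iff z\ell\in\tau_k .$$
If $p\notin P_\ell$, this is the definition. Otherwise $z\ell=uz'$ for a step $u$ and a $p$-free $z'$. By (∗), both sides then say that $u\in\tau_k$ and $z'\in\tau_k/u$. Through this equivalence, $\sigma'$ inherits prefix closure and the condition of Definition 3.1 from the $\tau_k$. So $\sigma'$ is a strategy.

**The new strategy is winning.** Let $\pi$ be a play consistent with $\sigma'$. We find a run consistent with $\sigma$ that has the same $\mathrm{inf}$ and the same $\mathrm{end}$. That run is then a play, so it satisfies the objective, and so does $\pi$.

If $p$ halts, then $\pi=u_1\cdots u_kz$, where $z$ is $p$-free, possibly infinite, and consistent with $\tau_k$. Write $\tau_k=\sigma/t$. The run $tz$ is as required.

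Otherwise $\pi=(u_1u_2\cdots)z$, where $z$ consists of the events that lie below no event of $p$. Let $F$ be the set of agents that halt in $u_1u_2\cdots$, so that $P(z)\subseteq F$. Choose $k$ such that $u_j$ is $F$-free for all $j>k$. Then $z$ is consistent with every $\tau_j$ with $j\ge k$, and these residuals agree on the local configurations of $F$.

It suffices to find a run $tv_1v_2\cdots$ consistent with $\sigma$, with finite factors, such that:

1. it has the same $\mathrm{inf}$ as $u_1u_2\cdots$;
2. for all large $i$, the residual $\sigma/tv_1\cdots v_i$ has the same configuration and the same $p$-free runs as some $\tau_j$ with $j\geq k$.

Indeed, by 1 the agents that halt in this run are those of $F$. By 2 they end in the same local configurations as in $u_1u_2\cdots$. Again by 2, the run $(tv_1v_2\cdots)z$ is consistent with $\sigma$. It has the same $\mathrm{inf}$ and $\mathrm{end}$ as $\pi$.

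Suppose first that there are infinitely many phases. Let the $i$-th phase have base $\beta$, read cyclic steps with product $y$, arrive at the node $(\tau,V)$, and end with the non-cyclic step $u$. Since $V$ is part of the type, $V=\mathrm{vis}(y)$. By the definition of nodes, $\tau=\beta/\tilde y$ for some $\tilde y$ with $\mathrm{vis}(\tilde y)=V$. Put $v_i=\tilde yu$. Then $\beta/v_i$ is the next base, and $v_i$ visits the same states as $yu$. So 1 and 2 hold with $t$ empty.

Suppose now that there is a last phase, with base $\beta=\sigma/t$. This phase is an infinite play of the auxiliary game that follows $f_\beta$. So some straight play has the same recurring colours. Let $v_1,v_2,\dots$ be its steps. The second components of the colours give 1, and the first components give 2.

**The new strategy is $(Y,b_1)$-bounded for a computable $b_1$.** For finite $Y$-free traces, write $w\sim w'$ if $P(w)=P(w')$ and the following holds for every residual $\tau$ of $\sigma$. Either neither trace is in $\tau$, or both are, they visit the same states, and $\tau/w=\tau/w'$. The condition for $\tau$ depends only on the isomorphism class of $\mathcal A_\tau$. So $\sim$ has at most $2^{|A|}\bigl((b+1)2^{|Q|}\bigr)^D$ classes.

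For $X\subseteq X'$, let $w[X,X']$ be the trace formed by the events of $\partial_{X'}w$ outside $\partial_Xw$. Write $w\approx w'$ if $w[X,X']\sim w'[X,X']$ for all $X\subseteq X'\subseteq A$. The index of $\approx$ has a computable bound $b_1$. We show that $w\approx w'$ implies
$$tws\in\sigma'\iff tw's\in\sigma'\qquad\text{for all finite } t,s .$$

Consider an event of $p$ in $s$. Let $s_0$ be its causal past within $s$, and let $X=P(s_0)$. Its causal past in $tws$ is
$$\partial_{X\cup P(\partial_Xw)}t\;\cdot\;\partial_Xw\;\cdot\;s_0 .$$
We have $P(\partial_Xw)=P(\partial_Xw')$, so the first and last factors are the same in $tw's$. Therefore corresponding steps of $tws$ and $tw's$ have the forms
$$t_j\;w[X,X']\;s_j\qquad\text{and}\qquad t_j\;w'[X,X']\;s_j ,$$
and so do their final $p$-free factors.

By the definition of $\sim$, a residual of $\sigma$ contains both of these traces or neither. If it contains both, they have the same agents, visit the same states, and lead to the same residual. The controller uses no other information about a step. This proves the equivalence. For $tw\in\sigma'$, the runs $tw$ and $tw'$ also reach the same configuration, so $\sigma'/tw=\sigma'/tw'$.

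**The new strategy is $(Z,b')$-bounded.** Put $h=|A|M(H+1)$. Let $tw\in\sigma'$, where $w$ is $Z$-free and has at least $h$ events of $p$. We find a $Z$-free $w'$ with fewer events of $p$ such that $\sigma'/tw=\sigma'/tw'$.

Consider the steps of $tw$ whose event of $p$ lies in $w$. The causal past of the $j$-th such event meets $t$ in $\partial_{X_j}t$, where $\{p\}=X_0\subseteq X_1\subseteq\cdots$. So at most $|A|-1$ of these steps contain an event of $t$. The others are $Z$-free and form at most $|A|$ intervals. Each interval has fewer than $M$ non-cyclic steps. By the choice of $h$, there are $H$ consecutive cyclic steps that contain no event of $t$.

The $H+1$ controller states around these steps have the same base, so two of them are equal. Hence $tw=vys$, where $v$ and $y$ are products of steps, $y$ is nonempty and has no event of $t$, and $\sigma'/v=\sigma'/vy$. It follows that $\sigma'/tw=\sigma'/vs$.

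Write $v=t_1w_1$ and $s=t_2w_2$, separating the events of $t$ from those of $w$. Then $t=t_1t_2$, and $t_2$ is independent of $w_1y$. So $vs=tw_1w_2$, and we take $w'=w_1w_2$.

Every residual $\sigma'/tw$ with $w$ $Z$-free is therefore reached by some $w=w_0\ell_1w_1\cdots\ell_iw_i$ with $i<h$ and all $w_j$ $Y$-free. We can take $b'=\sum_{i<h}b_1(|\Sigma|\,b_1)^i$. ∎

*Proof of Theorem 5.1.* Apply Lemma 5.5 to all agents, from the last to the first. This computes a number $b$ such that, if there is a winning strategy, there is one with at most $b$ residuals.

Enumerate the partial deterministic automata over $\Sigma$ with at most $b$ states, labelled by configurations. Keep those whose labels follow the arena from its initial configuration, which satisfy the condition of Definition 3.1 at each state, and in which $\ell\ell'$ and $\ell'\ell$ have the same effect for independent $\ell,\ell'$. Each of them defines a strategy, and every strategy with at most $b$ residuals is among them.

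For each candidate, the linearizations of the consistent plays that violate the objective form an effectively regular set of finite and infinite words. The candidate is winning iff this set is empty. ∎

**Corollary 5.6.** For ω-regular trace objectives, the following are decidable:

(a) the synthesis problem on live and safe free-choice Petri nets, with each class of conflicting transitions assigned to one of the players;

(b) the existence of a winning distributed strategy in a control game given with a live deterministic carrier.

*Proof.* For (a), use the translation of Section 2. For (b), use Lemma 4.1. ∎

Part (b) applies in particular when the actions are the outcomes of a live deterministic negotiation and all executions are runs of it. Only the carrier has to be live. The control game may have guards and deadlocks, and its strategies may block actions.

## 6 Synthesis in Sound Deterministic Negotiations

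By Theorem 4.2(c), the growth of the bounds in Section 5 cannot be made elementary. Soundness removes it.

**Theorem 6.1.** The synthesis problem for sound deterministic negotiations is NEXPTIME-complete. The lower bound holds even if the graph is acyclic.

Fix a sound deterministic arena. Lemmas 5.2 and 5.3 apply to the live connected negotiation obtained by leading $n_f$ back to $n_0$. We will decompose plays into parts that begin and, if they finish, end with a meeting of all their agents. A later event sees either all of such a part or none of it, so the part can be replaced by its summary.

### 6.1 Rounds and sessions

Let $\ell$ be an outcome of an atom other than $n_f$, and let $q$ be a tuple of states of $P_\ell$. The *round* $\mathsf R(\ell,q)$ is played by the agents of $P_\ell$. They start in the states $q$, at the positions to which $\ell$ sends them. Only atoms $m$ with $P_m\subsetneq P_\ell$ may occur. Here and below, plays and strategies are defined as before, relative to the permitted runs.

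**Theorem 6.2** ([8, Section 3.1]). All finite plays of $\mathsf R(\ell,q)$ leave the agents of $P_\ell$ at the same positions $F(\ell)$.

In [8] this is stated for an occurrence of $\ell$ at a particular reachable marking. The choice of marking is irrelevant, since only agents of $P_\ell$ take part.

Call $\ell$ *binding* if $F(\ell)$ enables an atom with party set exactly $P_\ell$. The outcomes of $n_f$ are not binding. From now on we only consider rounds of binding outcomes.

The *session* $\mathsf S(n,q)$ is played by the agents of $P_n$, starting at $n$ in the states $q$. Only atoms $m$ with $P_m\subseteq P_n$ may occur. The session stops, and is called *finished*, once a non-binding outcome with party set $P_n$ has occurred. Its plays have the form
$$\ell_1w_1\ell_2w_2\cdots ,$$
where $P_{\ell_i}=P_n$ and $w_i$ is a play of the round of $\ell_i$. A play is finite iff it is finished. In that case it has a least and a greatest event, both with party set $P_n$. The whole game is the session of $n_0$.

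**Lemma 6.3.**

(a) Every finite run of a round extends to a finite play.

(b) In an unfinished run of $\mathsf S(n,q)$, the agents are always at atoms $m$ with $P_m\subseteq P_n$.

(c) Every run of a round is a product of at most $|N|$ runs of sessions, in which each unfinished factor is independent of all later ones. The session to which an event belongs is determined by its causal past.

*Proof.* (a) Select outcomes along shortest paths to $n_f$, and let the permitted ones occur as long as possible. This stops by Lemma 5.2.

(b) Suppose that during a round an agent reaches an atom with a party outside $P_n$. It cannot move again in that round. By (a) it is still there in $F(\ell)$, so $\ell$ is not binding.

(c) Read a linearization of the run. An event none of whose parties belongs to an unfinished session opens a new session. Any other event has, by (b), all its parties in one unfinished session, and joins it. This depends only on the causal past of the event. It gives the required product, ordered by the opening events. In a finite play of the round all sessions are finished, since an unfinished one could be continued.

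It remains to show that no atom $m$ opens two sessions. Suppose it does, and let $a\in P_m$. Between the two openings, $a$ passes through finished sessions $s_1,\dots,s_j$, opened at atoms $m_1=m,\dots,m_j$. Here $s_i$ leads $a$ to $m_{i+1}$, and $m_{j+1}=m$. Dropping unfinished factors, we also obtain a product of finished sessions that leaves $a$ at $m$.

Let any product of finished sessions leave $a$ at $m_i$. Extend it to a finite play of the round, by (a). At the end $a$ is at the atom enabled by $F(\ell)$, which has more parties than $m_i$. Stop just before the first added session that involves $a$. Then $m_i$ is enabled, and we append $s_i$. Repeating this gives arbitrarily long products of finished sessions.

Some marking therefore repeats, and there is a loop $y$ at a reachable marking that is a product of finished sessions. Keeping one connected component, we may assume that $y$ is connected. It does not contain $n_f$.

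Take a path from an atom of $y$ to $n_f$, and consider the last atom of $y$ on it. By Lemma 5.3 this atom has party set $P(y)$. (The existence of such an atom is known [6, 7].) Its session then has party set $P(y)$ too, and ends with a non-binding outcome $\ell'$. But in the run $yy$, the outcome $\ell'$ is followed by atoms with smaller party sets until an atom with party set $P(y)$ is enabled. So $\ell'$ is binding, a contradiction. ∎

### 6.2 The algorithm

A set $T$ of summaries is *enforceable* in a round or session if some strategy makes the summary of every consistent play lie in $T$. A summary has polynomially many bits, so $T$ has at most exponential size.

A *skeleton* of a round is a finite trace over letters $(m,\rho)$ with party set $P_m$. Here $m$ is an atom permitted in the round and $\rho$ is a summary for the agents $P_m$. The letters must be executable from the start of the round, in the following sense. The letter $(m,\rho)$ requires $m$ to be enabled. If the $\mathrm{inf}$ part of $\rho$ is empty, the letter puts the parties into the local configurations given by $\rho$. Otherwise it removes them for good.

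The summary of a skeleton is obtained by uniting the $\mathrm{vis}$ parts, uniting the $\mathrm{inf}$ parts, and keeping the last local configuration of each halting agent. A skeleton is *complete* if it enables no permitted atom.

A *plan* is a nonempty prefix-closed set $\Theta$ of skeletons of length at most $|N|$ with the following property. Let $\gamma\in\Theta$ enable a permitted atom $m$, with its parties in the states $q'$. Then the set
$$\Theta(\gamma,m)=\{\rho:\gamma\,(m,\rho)\in\Theta\}$$
depends only on $m$ and $\partial_{P_m}\gamma$, and it is enforceable in $\mathsf S(m,q')$.

**Lemma 6.4.** $T$ is enforceable in a round iff there is a plan all of whose complete skeletons have their summary in $T$.

*Proof.* ($\Leftarrow$): Fix a strategy enforcing $\Theta(\gamma,m)$ for each $m$ and each view $\partial_{P_m}\gamma$. When a session is opened at $m$, the $P_m$-view is a product of finished sessions. Replacing these by their opening atoms and summaries gives a skeleton $\gamma$, which lies in $\Theta$ by induction. Within the new session, Player 1 follows the strategy fixed for $\gamma$ and $m$. By Lemma 6.3(c), each decision depends only on the causal past.

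In a consistent play of the round, each session is a play of that session, since otherwise it could be continued. So the skeleton of the play lies in $\Theta$. It is complete and has the same summary as the play.

($\Rightarrow$): Let $\sigma$ enforce $T$. We build $\Theta$ by induction on length, and with each $\gamma\in\Theta$ a run $\hat\gamma$ consistent with $\sigma$. The run $\hat\gamma$ replaces each letter $(m,\rho)$ by a play of a session of $m$ with summary $\rho$. This *representative* will depend only on the causal past of the letter in $\gamma$.

Let $\gamma\in\Theta$ enable $m$, and let $\gamma_0=\partial_{P_m}\gamma$. A letter that removes its parties is maximal in $\gamma$ and independent of $m$, so it is not in $\gamma_0$. Hence $\hat\gamma_0$ is finite. The runs of $\sigma/\hat\gamma_0$ that are permitted in the session of $m$ form a strategy for that session. Let $\Theta(\gamma,m)$ be the set of summaries of its plays. For each of them fix a representative $s$, depending only on $\gamma_0$, $m$ and the summary.

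The part of $\hat\gamma$ outside $\hat\gamma_0$ is independent of $s$. So $\hat\gamma s$ is consistent with $\sigma$, by Lemma 3.2. The set $\Theta$ is prefix-closed, because the admissibility of a letter depends only on its causal past. Its skeletons have length at most $|N|$ by Lemma 6.3(c). So $\Theta$ is a plan.

Finally, let $\gamma$ be complete, and suppose that $\hat\gamma$ can be extended at a permitted atom $m$. If a party of $m$ belongs to an infinite representative, then by Lemma 6.3(b) all parties do, and that representative is not a play. Otherwise $\gamma$ enables $m$. Both are impossible. So $\hat\gamma$ is a play, and its summary, which is that of $\gamma$, lies in $T$. ∎

For a session $\mathsf S(n,q)$ and a set $T$ we define a game of perfect information. Its positions are triples $(n',q',V)$, where $P_{n'}=P_n$ and $V$ is the set of states visited so far. It starts at $(n,q,\emptyset)$. A turn goes as follows.

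- An outcome $\ell$ of $n'$ is chosen, by Eve if $n'\in N_1$ and by Adam otherwise. If $\ell$ is not binding, the game ends.
- Eve chooses a set $U$ that is enforceable in $\mathsf R(\ell,\delta_\ell(q'))$. Its members with empty $\mathrm{inf}$ part must end at $F(\ell)$.
- Adam chooses $\rho\in U$. If its $\mathrm{inf}$ part is nonempty, the game ends. Otherwise the game continues at the atom enabled by $F(\ell)$, with the states given by $\rho$ and with $V$ updated.

A play $\ell_1\rho_1\ell_2\rho_2\cdots$ determines a summary, namely that of $\ell_1w_1\ell_2w_2\cdots$ when each $w_i$ has summary $\rho_i$. Eve wins if this summary lies in $T$.

**Lemma 6.5.** $T$ is enforceable in $\mathsf S(n,q)$ iff Eve wins this game.

*Proof.* ($\Leftarrow$): Player 1 selects the outcomes $\ell_i$ as Eve does, and in each round she enforces the set $U$ chosen by Eve. The event $\ell_i$ and all events of its round have $\ell_1w_1\cdots\ell_i$ in their causal past. So this is a strategy, and the summaries of its plays are those of plays won by Eve.

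($\Rightarrow$): Let $\sigma$ enforce $T$. Eve maintains a run $t\in\sigma$ that realizes the turns played so far. At atoms of $N_1$ she chooses as $\sigma$ does after $t$. After a binding outcome $\ell$, she offers the summaries of the plays of the round that are consistent with $\sigma/t\ell$. When Adam picks $\rho$, she appends to $t\ell$ such a play with summary $\rho$. In the end, or in the limit, this gives a play consistent with $\sigma$ that has the same summary as the play of the game. ∎

*Proof of Theorem 6.1.* For the upper bound we give two mutually recursive nondeterministic procedures, each of which verifies that a given set $T$ is enforceable. Let $k$ be the size of the input.

For a round, guess a plan as in Lemma 6.4. There are $2^{\mathrm{poly}(k)}$ skeletons of length at most $|N|$. Check the enforceability of the sets $\Theta(\gamma,m)$ by recursive calls, and check the other conditions directly.

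For a session, guess a winning strategy for Eve. Colour each turn with the states visited in it and with marked copies of the states in $V$. There are $2|Q|$ colours, and the recurring colours determine the summary of an infinite play. By Fact 3.3, Eve's strategy can be taken to be a table with $2^{\mathrm{poly}(k)}$ entries, each an outcome or a set $U$. Check the enforceability of the sets $U$ by recursive calls.

The table defines a graph of size $2^{\mathrm{poly}(k)}$. Check that all its reachable ends are winning. For each losing set of colours, check that no reachable strongly connected subgraph has exactly those colours. This is done by deleting the edges that carry other colours and computing strongly connected components.

Each call takes time $2^{\mathrm{poly}(k)}$ and makes $2^{\mathrm{poly}(k)}$ further calls, for one fixed polynomial. The set of agents shrinks at every second level, so the depth is at most $2|A|$. The total time is therefore $2^{\mathrm{poly}(k)}$. We start with the session of $n_0$ and the set of summaries that satisfy the objective.

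For the lower bound we use two uninformed players, in the manner of [24]. It is NEXPTIME-hard to decide whether a graph on $\{0,1\}^d$, given by a circuit, is 3-colourable [23]. Take two groups of $d$ agents. After $n_0$, every agent stores a bit chosen at a private atom of $N_2$. Each group then meets at an atom of $N_1$ with three outcomes, and one of its members also stores the chosen colour. Then all agents go to $n_f$. This negotiation is sound, deterministic and acyclic.

Let $u$ and $v$ be the vertices stored by the two groups. The objective requires equal colours if $u=v$, and different colours if $u$ and $v$ are adjacent. A strategy is a pair of functions $f,g:\{0,1\}^d\to\{1,2,3\}$. It is winning iff $f=g$ and $f$ is a proper colouring. ∎

## 7 Conclusions

For the termination game on deterministic negotiations, soundness lowers the complexity from EXPTIME to polynomial time [18]. For ω-regular trace objectives under causal memory, good design makes the problem decidable in the first place. Synthesis is undecidable for deterministic negotiations, decidable but non-elementary for live ones, and NEXPTIME-complete for sound ones with the input of Section 3.

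We leave two cases open. The first is sound negotiations that are weakly deterministic in the sense of [5], where the alternatives of a nondeterministic agent must share a deterministic party. The construction for Theorem 4.2(b) does not have this property. The second is live and bounded free-choice nets that are not safe, where our translation into negotiations is not available.
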